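# Classifying regret rates in Partially Observed Linear Contextual Bandits, and the rates Thompson Sampling attains

Claude

*Autonomous unpublished manuscript*

## Abstract

In a partially observed linear contextual bandit, a sensing matrix determines what is seen of the context, and a family of known matrices determines how the arms share the reward parameter. Poly-logarithmic regret has been established for a few such structures. We study all of them, for Gaussian contexts and a parameter whose norm is known within a factor of two. First, we show that the minimax regret is always $T^\rho$ up to logarithms, with a computable exponent $\rho$. The exponents that occur are exactly the rational numbers in $[0,1/2]$. Second, we show that Thompson sampling has regret at most $T^{\rho/(1-\rho)}$ up to logarithms, for every structure. In particular, its worst-case regret is poly-logarithmic whenever that of any policy is. The bound is sharp at $\rho=1/5$, so Thompson sampling can miss the minimax exponent.

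## 1. Introduction

In a contextual bandit, a learner repeatedly selects one of finitely many arms after seeing side information. When this information passes through a noisy linear sensor, the sensor affects both how well the arms can be told apart and how much a pull reveals about the unknown parameter.

Thompson sampling is a standard policy for such problems. Its regret is of order $\sqrt T$ in general linear bandits (Agrawal & Goyal, 2013; Abeille & Lazaric, 2017), and smaller under margin and diversity conditions (Hamidi & Bayati, 2020; Chakraborty et al., 2023). It can miss the best instance-dependent constant (Lattimore & Szepesvári, 2017). For a version of LinUCB, Xu (2026) obtains a polynomial gap from the minimax regret, using action sets that change with the horizon.

For partially observed contexts, Anonymous (2023) introduces a general model in which arm $i$ has mean reward $x^\top J_i\mu_*$ and the learner sees $Ax+\xi$. That paper gives poly-logarithmic regret bounds in two special cases, one with a shared parameter and one with private parameters. Related models are analyzed by Kim et al. (2023) and Park & Faradonbeh (2024). The general formulation suggests a question that these works do not address: *which regret rates can a structure $(A,J_1,\dots,J_N)$ produce, and for which structures does Thompson sampling remain poly-logarithmic?*

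Earlier fast rates do not answer this question, because they take a margin exponent and a diversity condition as assumptions (Goldenshluger & Zeevi, 2009; Bastani et al., 2021). Here both are determined by the structure, and they can degenerate together as the parameter varies. Classification theorems exist in partial monitoring. Finite games have the four exponents $0,1/2,2/3,1$ (Bartók et al., 2014; Kirschner et al., 2023), and games with infinitely many outcomes realize all of $[1/2,1]$ (Lattimore, 2022). The general regret bounds of Foster et al. (2023) are aimed at rates of at least $\sqrt T$. The rates in our problem are at most $\sqrt T$.

In this paper, we classify these rates and compare Thompson sampling with the minimax rate, without margin or diversity assumptions. Several tools are borrowed. Our reduction to a regret-to-information ratio adapts information-directed sampling (Russo & Van Roy, 2014; Kirschner et al., 2023) and the stopping-time argument of Lattimore (2022). Deducing rational exponents from semialgebraicity is classical (Bewley & Kohlberg, 1976), and Lemma A.4 is an elementary substitute for the integration theory of Comte et al. (2000). The anti-concentration step for Thompson sampling follows Abeille & Lazaric (2017).

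Section 2 sets up the model, and Section 3 describes the policies. Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

We write $\|w\|_B=(w^\top Bw)^{1/2}$. The constants $c,C>0$ depend only on the structure and the noise bound, and may change from line to line. The notation $f\lesssim g$ means $f\le C(\log T)^Cg$, and $\ell,\ell'\ge1$ denote factors of the form $C(\log T)^C$.

## 2. Problem Formulation

We use the model of Anonymous (2023) with Gaussian contexts and sensing noise. At time $t$, the learner sees $y(t)\in\mathbb R^d$, selects an arm $a(t)\in\{1,\dots,N\}$, and receives $r_{a(t)}(t)$, where

$$y(t)=Ax(t)+\xi(t),\qquad r_i(t)=x(t)^\top J_i\mu_*+\varepsilon_i(t).\tag{1}$$

Here $x(t)\sim\mathcal N(0,\Sigma_X)$ and $\xi(t)\sim\mathcal N(0,\Sigma_Y)$ with $\Sigma_Y\succ0$. All contexts and noises are independent. The known matrices $A,J_i,\Sigma_X,\Sigma_Y$ form the *structure*.

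Each arm has an unknown $R$-sub-Gaussian law for its reward noise. The bound $R>0$ is known and satisfies $R^2\ge\max_i\|J_i^\top\Sigma_XJ_i\|$. The unknown parameter lies in

$$\Theta=\{\mu\in\mathbb R^m:\ 1/2\le\|\mu\|\le1\}.$$

A lower bound on the norm is needed to tell structures apart, since parameters of norm $T^{-1/2}$ force regret of order $\sqrt T$ in every nontrivial structure.

Let $\Sigma=A\Sigma_XA^\top+\Sigma_Y$ and $D=\Sigma_XA^\top\Sigma^{-1}$, so that $\mathbb E[x|y]=Dy$. Define

$$z(t)=\Sigma^{-1/2}y(t)\sim\mathcal N(0,I_d),\qquad M_i=\Sigma^{1/2}D^\top J_i,\qquad \phi_i(z)=M_i^\top z.$$

Thus $M_i\mu_*$ is the transformed parameter $\eta_i=D^\top J_i\mu_*$ in whitened coordinates, and

$$r_i(t)=\phi_i(z(t))^\top\mu_*+\zeta_i(t).\tag{2}$$

The noise $\zeta_i(t)$ is independent of $z(t)$ and is $\sqrt2R$-sub-Gaussian. For each $\mu_*\in\Theta$, an admissible Gaussian choice of the $\varepsilon_i$ makes every $\zeta_i(t)$ exactly $\mathcal N(0,R^2)$.

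We assume that $N\ge2$ and that the $M_i$ are distinct. Every such family comes from a structure, for instance with $A=\Sigma_X=\Sigma_Y=I$ and $J_i=\sqrt2M_i$.

The gap of arm $i$ is $\Delta_i(z,\mu)=\max_j\phi_j(z)^\top\mu-\phi_i(z)^\top\mu$. The regret and the minimax regret are

$$\mathrm{Regret}(T)=\sum_{t=1}^T\Delta_{a(t)}(z(t),\mu_*),\qquad \mathcal R_T=\inf_{\text{policies}}\ \sup\ \mathbb E\,\mathrm{Regret}(T).$$

The supremum is over $\mu_*\in\Theta$ and the noise laws.

## 3. Reinforcement Learning Policies

Both policies below use

$$B(t)=I+\sum_{\tau<t}\phi_{a(\tau)}\phi_{a(\tau)}^\top,\qquad \widehat\mu(t)=B(t)^{-1}\sum_{\tau<t}\phi_{a(\tau)}r_{a(\tau)}(\tau),$$

where $\phi_{a(\tau)}$ is evaluated at $z(\tau)$. Put $b=C_0\sqrt{\log T}$ for a sufficiently large constant $C_0$.

**Algorithm 1: Thompson sampling.** For $t=1,\dots,T$:

1. Draw $\widetilde\mu(t)\sim\mathcal N(\widehat\mu(t),b^2B(t)^{-1})$.
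2. Pull $a(t)=\arg\max_i\phi_i(z(t))^\top\widetilde\mu(t)$, then update $B$ and $\widehat\mu$.

This is the usual version with one sample per round, whereas Anonymous (2023) samples each arm separately. We denote its worst-case expected regret by $\mathcal R_T^{\rm TS}$.

A *rule* $\pi$ is a measurable map from $z$ to a distribution over arms. A policy selects a rule $\pi_t$ as a function of the past. The *greedy rule* $\pi_\nu$ selects the smallest index maximizing $\phi_i(z)^\top\nu$. For a fresh $z\sim\mathcal N(0,I_d)$ and $a\sim\pi(z)$, define

$$L(\pi,\mu)=\mathbb E\,\Delta_a(z,\mu),\qquad I(\pi,w)=\mathbb E(\phi_a^\top w)^2,\qquad U_t(\pi)=\mathbb E\|\phi_a\|^2_{B(t)^{-1}},$$

with $B(t)$ held fixed. The next policy attains the minimax rate. We make no claim about its computational cost.

**Algorithm 2: Ratio minimization.** For $t=1,\dots,T$:

1. Form $\mathcal C_t=\{\mu\in\Theta:\|\mu-\widehat\mu(t)\|_{B(t)}\le b\}$.
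2. Use a rule for which $\sup_{\mu\in\mathcal C_t}L(\pi,\mu)/(1/T+U_t(\pi))$ is within $1$ of its infimum. If $\mathcal C_t$ is empty, use any rule.

## 4. Results

We first describe the minimax rates and then turn to Thompson sampling.

### 4.1. Results for the general setting

**Theorem 4.1.** *Every structure has a rational exponent $\rho\in[0,1/2]$ such that*

$$T^\rho\lesssim1+\mathcal R_T\lesssim T^\rho,$$

*and Algorithm 2 attains the upper bound. For fixed $d,m,N$, only finitely many exponents occur. If the matrices have algebraic entries, then $\rho$ can be computed from them.*

The largest exponent has a geometric description.

**Definition 4.2.** A structure has a *collision* if there are $\mu\ne0$ and $i\ne j$ such that $M_i\mu=M_j\mu$ is an extreme point of $\mathrm{conv}\{M_1\mu,\dots,M_N\mu\}$.

**Theorem 4.3.** *If there is a collision, then $\rho=1/2$. Otherwise, $\rho\le m/(2m+1)$.*

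For example, the model with independent private contexts and private parameters has a collision when $N\ge3$, obtained by setting two private parameters to zero. Poly-logarithmic bounds for that model therefore cannot be uniform over $\Theta$.

### 4.2. Exponents under a single shared parameter

In the *shared-parameter bandit*, the arms have independent contexts $x_i(t)\sim\mathcal N(0,I_m)$ and mean rewards $x_i(t)^\top\mu_*$. With full observations its regret is poly-logarithmic. A sensor acting on the concatenated context can change this to any rate allowed by Theorem 4.1.

**Theorem 4.4.** *For every rational $\rho\in[0,1/2]$, there are $N$, $m$ and a sensing matrix $A$ such that the shared-parameter bandit with $\Sigma_Y=I$ has exponent $\rho$. Moreover, every $M_i$ can be taken injective.*

Hence the set of exponents is exactly $\mathbb Q\cap[0,1/2]$. Injectivity means that each arm on its own identifies the whole parameter, so root-$t$ estimation does not imply poly-logarithmic regret.

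The construction also gives the exponent $\frac12-\frac1{2(m-1)}$ in each dimension $m\ge2$. The distance from $1/2$ in Theorem 4.3 therefore has the correct order, $1/m$.

### 4.3. Regret of Thompson sampling

The next theorem bounds the regret of Algorithm 1 in terms of the minimax exponent, which the algorithm does not need to know.

**Theorem 4.5.** *For every structure,*

$$\mathcal R_T^{\rm TS}\lesssim T^{\min\{\rho/(1-\rho),\,1/2\}}.$$

*If $\rho<1/2$, then also $\mathcal R_T^{\rm TS}\lesssim T^{m/(2m+1)}$. If every $M_i$ is injective, then $\mathcal R_T^{\rm TS}\lesssim T^\rho$.*

Thus Thompson sampling is poly-logarithmic if and only if some policy is. Likewise, it improves polynomially on $\sqrt T$ if and only if some policy does.

The proof cuts the segment from $\mu_*$ to $\widetilde\mu(t)$ into $n$ pieces and applies the minimax bound to each piece at the longer horizon $Tn^2$. On pieces this short, buying information from a clearly suboptimal arm does not pay. The minimax bound must then be explained by the information that greedy rules collect. The longer horizon produces the factor $1/(1-\rho)$, and this loss can occur.

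**Theorem 4.6.** *For every $\epsilon>0$, there is a fixed structure with $m=3$ and $\rho\le1/5$ such that $\mathcal R_T^{\rm TS}\ge T^{1/4-\epsilon}$ for all large $T$.*

Together, the last two theorems show that $1/4$ is the smallest exponent that bounds the regret of Thompson sampling over all structures with $\rho\le1/5$.

## 5. Conclusion

The minimax exponents of Gaussian partially observed linear contextual bandits are exactly the rationals in $[0,1/2]$. Thompson sampling attains the exponent at both ends of this interval, and whenever each arm identifies the parameter. In between it can lose a polynomial factor, which Theorem 4.5 limits.

We have not optimized the logarithmic factors or the dependence on the dimensions. The exact exponent of Thompson sampling for a general structure remains open, as does an efficient minimax policy.

## A. Appendix

Throughout, $T$ is large. We choose $C_0$ so that $b\ge2$ and $\mathbb E[(1+\|g\|^2)\mathbf 1\{\|g\|>b\}]\le T^{-10}$ for a standard normal $g$ in $\mathbb R^d$ or $\mathbb R^m$. We repeatedly use $\mathbb P(|X|\le\epsilon)\le\epsilon/\sigma$ for a normal variable $X$ with standard deviation $\sigma$ and any mean.

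### A.1. Auxiliary lemmas

For every policy, $\mathbb E\,\mathrm{Regret}(T)=\sum_t\mathbb E L(\pi_t,\mu_*)$, and $L(\pi,\mu)\le C\|\mu\|$.

The function $I(\pi,\cdot)^{1/2}$ is a seminorm bounded by $C\|\cdot\|$, and $I(\pi,w)\le\|w\|_{B(t)}^2U_t(\pi)$. If every $M_i$ is injective, a union bound gives

$$I(\pi,w)\ge\mathbb E\min_i(z^\top M_iw)^2\ge c\|w\|^2.\tag{3}$$

Let $W(\mu)=\mathbb E\max_i\phi_i^\top\mu$. The function $L(\pi,\cdot)$ is nonnegative and differs from $W$ by a linear function. Hence, for every rule,

$$W(\mu+w)-2W(\mu)+W(\mu-w)\le L(\pi,\mu+w)+L(\pi,\mu-w).\tag{4}$$

Call an arm *$\epsilon$-optimal* if its gap is at most $\epsilon$, and define

$$\omega(\epsilon)=\sup_{\mu\in\Theta}\mathbb P(\|z\|\le b\text{ and two distinct arms are }\epsilon\text{-optimal}).$$

Suppose $\omega(\epsilon)\lesssim\epsilon^\alpha$ for some $\alpha\ge0$, which always holds with $\alpha=0$. Splitting the gap at $T^{-1/(2+\alpha)}$ gives, for every rule and $\mu\in\Theta$,

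$$L(\pi,\mu)\lesssim T^{1/(2+\alpha)}\left(1/T+\mathbb E\Delta_a(z,\mu)^2\right).\tag{5}$$

If $a$ is greedy for $\nu$ and $a^*$ is greedy for $\mu$, then

$$\Delta_a(z,\mu)+\Delta_{a^*}(z,\nu)=(\phi_a-\phi_{a^*})^\top(\nu-\mu).\tag{6}$$

The right side is at most $Cb\|\nu-\mu\|$ when $\|z\|\le b$. So the same assumption on $\omega$ gives

$$L(\pi_\nu,\mu)\lesssim\|\nu-\mu\|^{1+\alpha}+1/T.\tag{7}$$

**Lemma A.1.** *For an orthogonal projection $\Pi$ of rank $p\ge1$ and a vector $f$,*

$$\mathbb P(|z^\top f|\le\epsilon,\ \|\Pi z\|\le r)\le r^{p-1}\min\{r,\epsilon/\|f\|\}.$$

*Proof.* The bound $r^p$ follows from the second event alone. For the other bound, the range of $\Pi$ contains $p-1$ orthonormal vectors orthogonal to $f$. The corresponding coordinates of $z$ are independent of $z^\top f$. □

**Lemma A.2.** *For every policy, $\sum_{t\le T}\mathbb EU_t(\pi_t)\lesssim1$. With probability at least $1-T^{-2}$, we have $\|z(t)\|\le b$ and $\mu_*\in\mathcal C_t$ for all $t\le T$.*

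*Proof.* Let $Z=\max_{t\le T}\|z(t)\|^2$ and $u_t=\|\phi_{a(t)}\|^2_{B(t)^{-1}}\le CZ$. Since $u\le(1+u)\log(1+u)$,

$$\sum_tu_t\le(1+CZ)\log\det B(T+1)\le m(1+CZ)\log(1+CTZ).$$

Taking expectations proves the first claim.

Theorem 2 of Abbasi-Yadkori et al. (2011), applied to (2), states that with probability at least $1-\delta$, for all $t$,

$$\|\widehat\mu(t)-\mu_*\|_{B(t)}\le\sqrt2R\sqrt{\log\det B(t)+2\log(1/\delta)}+1.$$

Take $\delta=T^{-3}$. On $\{Z\le b^2\}$, the right side is at most $b$ if $C_0$ is large. □

Put $k=m+2$ and define

$$H_T=\sup_{\mu_1,\dots,\mu_k\in\Theta}\ \inf_\pi\ \frac{\sum_lL(\pi,\mu_l)}{1/T+\sum_lI(\pi,\mu_l-\mu_1)}.\tag{8}$$

The tuple $(\mu,\nu,\mu,\dots,\mu)$ shows that for all $\mu,\nu\in\Theta$, some rule satisfies

$$L(\pi,\mu)+L(\pi,\nu)\le(1+H_T)\left(1/T+I(\pi,\nu-\mu)\right).\tag{9}$$

**Lemma A.3.** *We have $\mathcal R_T\ge cH_T$, and Algorithm 2 has expected regret $\lesssim1+H_T$.*

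*Proof.* For the lower bound, fix a policy and a tuple, and let $h$ be the infimum in (8) for this tuple. Let $\mathbb P_l$ be the law of the history under $\mu_l$ with $\mathcal N(0,R^2)$ noise in (2). Put

$$\iota_t=1/T+\sum_lI(\pi_t,\mu_l-\mu_1),\qquad c_0=\min\{1,R^2/k^2\}.$$

Let $\tau\le T$ be the first time at which $\sum_{t\le\tau}\iota_t\ge c_0$. Each $\pi_t$ is determined by the first $t-1$ rounds. Therefore $\tau-1$ is a stopping time, and $S_l=\sum_{t\le\tau}L(\pi_t,\mu_l)$ is determined by the history up to $\tau-1$.

On every history, $\sum_lS_l\ge c_0h$. Thus some $l$ satisfies $\mathbb P_1(S_l\ge c_0h/k)\ge1/k$. By the chain rule, the relative entropy of $\mathbb P_1$ with respect to $\mathbb P_l$ on the stopped history is

$$\frac1{2R^2}\mathbb E_1\sum_{t<\tau}I(\pi_t,\mu_l-\mu_1)\le\frac1{2k^2}.$$

Pinsker's inequality gives $\mathbb P_l(S_l\ge c_0h/k)\ge1/(2k)$. The expected regret under $\mu_l$ is therefore at least $c_0h/(2k^2)$.

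For the upper bound, let $\mathcal K$ be the closure of the set of pairs $(\mathbb E\phi_a,U_t(\pi))$ over all rules. It is a compact convex subset of $\mathbb R^{m+1}$. For $\mu\in\mathcal C_t$, define

$$\mathcal K_\mu=\{(f,U)\in\mathcal K:\ W(\mu)-f^\top\mu\le(1+H_T)(1/T+4kb^2U)\}.$$

For $\mu,\nu\in\mathcal C_t$, we have $I(\pi,\nu-\mu)\le4b^2U_t(\pi)$. Hence (8) shows that any $k$ of these compact convex sets intersect. By Helly's theorem, all of them do.

The infimum in Algorithm 2 is thus at most $4kb^2(1+H_T)$. Whenever $\mu_*\in\mathcal C_t$, it follows that

$$L(\pi_t,\mu_*)\lesssim(1+H_T)(1/T+U_t(\pi_t)).$$

Summing over $t$ and applying Lemma A.2 proves the bound. To make the choice of rule measurable, take the first suitable member of a fixed countable family whose moments $(\mathbb E\phi_a,\mathbb E\phi_a\phi_a^\top)$ are dense among those of all rules. □

### A.2. Proof of Theorem 4.1

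We use three standard facts (Bochnak et al., 1998).

- First-order formulas over the reals define semialgebraic sets, and sentences with algebraic coefficients are decidable.
- The fibers of a semialgebraic family of subsets of $\mathbb R$ consist of boundedly many points and intervals, with semialgebraic endpoints.
- A positive semialgebraic function of $T$ is asymptotic to $cT^\rho$ as $T\to\infty$, for some $c>0$ and rational $\rho$.

**Lemma A.4.** *Let $f(v,x)$ be semialgebraic, with $x\in[-1,1]^d$ and $0\le f\le C$. There is a semialgebraic function $f^\circ(v)\ge0$, independent of $T$, such that*

$$f^\circ(v)\le\int f(v,x)\,dx\le\ell\,(f^\circ(v)+1/T).$$

*Proof.* Suppose $d=1$. The length $\lambda(v,s)$ of $\{x:f(v,x)\ge s\}$ is semialgebraic, and hence so is $f^\circ(v)=\sup_{s>0}s\lambda(v,s)$. Markov's inequality gives the lower bound. For the upper bound,

$$\int f\,dx=\int_0^C\lambda(v,s)\,ds\le2/T+f^\circ(v)\log(CT).$$

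For general $d$, apply this construction to one coordinate at a time. □

*Step 1: removing the radial variable.* Write $z=ru$, with $r=\|z\|$ independent of the uniform direction $u$. Define $L'$, $I'$ and $H_T'$ by replacing $z$ with $u=x/\|x\|$ and integrating over $x$ in the unit ball. This integral is a constant multiple of the expectation over $u$.

A rule that depends only on $u$ has $L\le CL'$ and $I\ge cI'$. Thus $H_T\le CH_T'$. Conversely, given $\pi$, set $\pi'(u)=\mathbb E_r[r\pi(ru)]/\mathbb Er$. Then $L'(\pi',\mu)\le CL(\pi,\mu)$, and splitting at $r=b$ gives

$$I(\pi,w)\le CbI'(\pi',w)+CT^{-10}\qquad(\|w\|\le2).$$

Hence $H_T'\lesssim H_T$.

*Step 2: minimizing over rules.* For a tuple and $h\ge1$, let

$$g(u,h)=\min_i\Big[h^{-1}\sum_l\Delta_i(u,\mu_l)-\sum_l\big(\phi_i(u)^\top(\mu_l-\mu_1)\big)^2\Big].$$

Let $p(h)$ and $q(h)$ be the integrals of its positive and negative parts. Since rules can be optimized pointwise, the infimum in $H_T'$ is at least $h$ exactly when

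$$p(h)\ge q(h)+1/T.\tag{10}$$

For $1\le\lambda\le h$, we have $g(u,h/\lambda)\ge\max\{g(u,h),\lambda g(u,h)\}$. Therefore

$$p(h/\lambda)\ge\lambda p(h),\qquad q(h/\lambda)\le q(h).\tag{11}$$

*Step 3: a semialgebraic replacement.* Lemma A.4 gives functions $p^\circ,q^\circ$ that are semialgebraic in $h$ and the tuple. Let $H_T^\circ$ be the supremum of $1$ and all $h\ge1$ for which some tuple satisfies

$$p^\circ(h)\ge q^\circ(h)+1/T.\tag{12}$$

It is finite because $p^\circ(h)\le C/h$, and it is semialgebraic in the real variable $T$.

Let $h\ge2\ell$ and $h'=h/(2\ell)$. If (12) holds at $h$, then (11) gives

$$p(h')\ge2\ell\,(q^\circ(h)+1/T)\ge q(h')+1/T,$$

which is (10) at $h'$. If (10) holds at $h$, then

$$\ell\,(p^\circ(h')+1/T)\ge p(h')\ge2\ell\,(q^\circ(h')+1/T),$$

which implies (12) at $h'$. So $H_T^\circ$ and $\max\{1,H_T'\}$ agree within a factor $2\ell$.

Now $H_T^\circ\sim cT^\rho$ for a rational $\rho\ge0$. Step 1 and Lemma A.3 give the stated rate, together with

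$$T^\rho\lesssim1+H_T\lesssim T^\rho.\tag{13}$$

*Step 4: the range of $\rho$.* Given a tuple, select an arm $a$ maximizing $\max_l\phi_a^\top\mu_l$. Its gap under any member of the tuple is at most $2\max_l|\phi_a^\top(\mu_l-\mu_1)|$. By (5),

$$\omega(\epsilon)\lesssim\epsilon^\alpha\quad\Longrightarrow\quad\rho\le1/(2+\alpha).\tag{14}$$

Taking $\alpha=0$ gives $\rho\le1/2$.

*Step 5: finiteness and computability.* The construction of $H_T^\circ$ is effective and jointly semialgebraic in $T$ and the $M_i$. For fixed $d,m,N$, its graph is therefore described by polynomials of some bounded degree $D_0$.

For each structure, the graph of $T\mapsto H_T^\circ$ has empty interior. So a nonzero polynomial of degree at most $D_0$ vanishes at $(T,H_T^\circ)$ for all large $T$. Two of its monomials must have the same growth order. Thus $\rho$ is a ratio of integers bounded by $D_0$.

For algebraic data and each fraction $i/j$, it is decidable whether $(H_T^\circ)^j/T^i$ eventually stays between two positive constants. Enumerating the fractions computes $\rho$. □

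### A.3. Proof of Theorem 4.3

Suppose $\mu,i,j$ form a collision, scaled so that $\|\mu\|=3/4$. Choose a unit vector $w$ with $(M_i-M_j)w\ne0$. The point $M_i\mu$ is extreme, so both arms are optimal on a set of positive probability. On this set,

$$\max_l\phi_l^\top(\mu+\epsilon w)-2\max_l\phi_l^\top\mu+\max_l\phi_l^\top(\mu-\epsilon w)\ge\epsilon|(\phi_i-\phi_j)^\top w|.$$

The left side is nonnegative everywhere. With $\epsilon=T^{-1/2}/4$, inequalities (4) and (9) give $1+H_T\ge c\sqrt T$. Hence $\rho=1/2$.

Now suppose there is no collision. Let $Z$ be $\mathbb R^m$ or a nonzero intersection of kernels of matrices $M_i-M_j$. There are finitely many such subspaces. We prove the following claim by induction on $n=\dim Z$:

> For unit $\mu\in Z$, the probability that $\|z\|\le b$ and two arms whose matrices differ on $Z$ are both $\epsilon$-optimal is $\lesssim\epsilon^{1/n}$.

Assume $\epsilon\le1$, fix such a pair $i,j$, and let $\delta=\|(M_i-M_j)\mu\|$. The probability for this pair is at most $\epsilon/\delta$. This suffices if $\delta\ge c\epsilon^{(n-1)/n}$, which always holds for $n=1$ when $c$ is small.

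Otherwise, $\mu$ is within distance $C\delta\le1/2$ of $Z'=Z\cap\ker(M_i-M_j)$. Hence $1\le\dim Z'<n$, and some unit $\mu'\in Z'$ satisfies $\|\mu'-\mu\|\le C\delta$. On the event in question, arm $i$ is $\epsilon'$-optimal under $\mu'$, where $\epsilon'=Cb\epsilon^{(n-1)/n}$.

Since there is no collision, $M_i\mu'$ is a convex combination of points $M_l\mu'\ne M_i\mu'$. For each $z$, one of these arms $l$ is at least as good as $i$, so it is also $\epsilon'$-optimal. Its matrix differs from $M_i$ on $Z'$. By induction, the probability is

$$\lesssim\min\{1,\epsilon'\}^{1/(n-1)}\lesssim\epsilon^{1/n}.$$

This proves the claim. Taking $Z=\mathbb R^m$ gives $\omega(\epsilon)\lesssim\epsilon^{1/m}$, and (14) completes the proof. □

### A.4. Proof of Theorem 4.4

*The sensor.* Multiplying all $M_i$ by a positive constant does not change the exponent of (8). So we may assume that $M=[M_1\ \cdots\ M_N]$ has operator norm below one. In the shared-parameter bandit, $\Sigma_X=I$ and $J_i$ is the inclusion of the $i$th block. Choose

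$$A=(I-MM^\top)^{-1/2}M.$$

Then $\Sigma=(I-MM^\top)^{-1}$ and $\Sigma^{-1/2}AJ_i=M_i$. It therefore suffices to construct injective matrices with each exponent.

For $\rho=1/2$, take $\mathrm{diag}(1,1)$ and $\mathrm{diag}(1,-1)$, which have a collision at $\mu=(1,0)$.

*The matrices.* Write any other exponent as $\rho=(1-p/q)/2$ with integers $1\le p\le q$. Let $m=q+1$, index coordinates by $0,\dots,q$, and let $S$ be the shift

$$S(v_0,\dots,v_q)=(v_1,\dots,v_q,0).$$

Split $z$ into blocks $z_0,\dots,z_p\in\mathbb R^m$. The arms are the triples $(j,e,\sigma)$ with *level* $0\le j<q$, block $1\le e\le p$ and sign $\sigma=\pm1$. Their mean rewards are

$$z_0^\top(I+S+\dots+S^j)\mu+\sigma z_e^\top S^j\mu.$$

Since $S$ is nilpotent, the first term makes every arm's matrix injective.

*Upper bound.* Fix $\mu\in\Theta$ and $0<\epsilon\le1/2$, and put $\delta_l=\max\{\|S^l\mu\|,\epsilon\}$. Suppose $\|z\|\le b$ and two distinct arms $(j,e,\sigma)$ and $(j',e',\sigma')$ are $\epsilon$-optimal, with $j\le j'$. Write the difference of their mean rewards as $z^\top f$.

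Block $e$ of $f$ equals $(\sigma I-\sigma'\mathbf 1\{e=e'\}S^{j'-j})S^j\mu$. The matrix in parentheses is invertible, so $\|f\|\ge c\|S^j\mu\|$. If $j=0$, the event thus has probability at most $C\epsilon$.

If $j\ge1$, put $r=(\delta_j/\delta_0)^{1/j}\le1$. Some $l<j$ has $\delta_{l+1}\le r\delta_l$ and $\delta_l=\|S^l\mu\|$; when $r=1$, take $l=0$. Comparing the first arm with all arms of level $l$ gives

$$|z_{e''}^\top S^l\mu|\le\epsilon+Cb\|S^{l+1}\mu\|\le Cbr\|S^l\mu\|\qquad(1\le e''\le p).$$

So a projection of $z$ of rank $p$ has norm at most $Cbr$. By Lemma A.1 and $\delta_j\ge r^{q-1}/2$, the probability is

$$\lesssim r^{p-1}\min\{r,\epsilon/\delta_j\}\lesssim\min\{r^p,\epsilon r^{p-q}\}\le\epsilon^{p/q}.$$

Hence $\omega(\epsilon)\lesssim\epsilon^{p/q}$. Using $\pi_{\mu_1}$ in (8), together with (3) and (7), we obtain

$$H_T\lesssim\sup_{\delta\ge0}\frac{\delta^{1+p/q}+1/T}{\delta^2+1/T}\lesssim T^{(1-p/q)/2}.$$

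*Lower bound.* Let $s=T^{-1/(2q)}\le1/2$ and $\mu^\pm=(1,s,\dots,s^{q-1},\pm s^q)$. Then $\mu^\pm/2\in\Theta$. Consider the event on which

- $z_{0,0}\in[12,13]$;
- $|z_{e,0}|\le s$ and $z_{e,1}\in[2,3]$ for $1\le e\le p$;
- all other coordinates lie in $[-1,1]$.

Its probability is at least $cs^p$. On this event, for $j<q$ and $e\ge1$,

$$z_0^\top S^j\mu^\pm\ge11s^j,\qquad|z_e^\top S^j\mu^\pm|\le5s^{j+1}.$$

Thus an arm of level $j<q-1$ trails every arm of level $q-1$ by at least $s^{j+1}$, under both parameters. At the last level,

$$z_e^\top S^{q-1}\mu^+\ge s^q,\qquad z_e^\top S^{q-1}\mu^-\le-s^q.$$

Each arm of that level therefore has the wrong sign under one of the two parameters.

Consequently, $L(\pi,\mu^+)+L(\pi,\mu^-)\ge cs^{p+q}$ for every rule, while $I(\pi,\mu^+-\mu^-)\le C/T$. By (9),

$$1+H_T\ge cTs^{p+q}=cT^{(1-p/q)/2}.\qquad\square$$

### A.5. Proof of Theorem 4.5

Let $\gamma=b^{-2}$. For $\mu\in\Theta$ and $w\in\mathbb R^m$, write $\nu_s=\mu+sw$ and

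$$K=K(\mu,w)=I(\pi_{\nu_{-\gamma}},w)+I(\pi_{\nu_{1+\gamma}},w).$$

**Lemma A.5.** *Suppose $h\ge1$ and*

$$L(\pi_{\mu+w},\mu)\le h\,(1/T+K(\mu,w))\tag{15}$$

*for all $\mu\in\Theta$ and $\|w\|\le2b^2$. Then $\mathcal R_T^{\rm TS}\lesssim h$.*

*Proof.* Fix a past for which $\mu=\mu_*\in\mathcal C_t$. Let

$$\theta(g)=\widehat\mu(t)+bB(t)^{-1/2}g,\qquad F(g)=U_t(\pi_{\theta(g)}).$$

The sample is $\theta(g)$ for a standard normal $g$, and $U_t(\pi_t)=\mathbb EF(g)$. Also $\mu=\theta(g_0)$ with $\|g_0\|\le1$.

On $\{\|g\|\le b\}$, the vector $w=\theta(g)-\mu$ satisfies $\|w\|\le\|w\|_{B(t)}\le2b^2$. Therefore

$$K\le4b^4\big(F(g_-)+F(g_+)\big),\qquad g_-=g_0-\gamma(g-g_0),\quad g_+=g+\gamma(g-g_0).$$

On the same event, $\|g_+\|^2\le\|g\|^2+C$. The map $g\mapsto g_+$ has Jacobian at least one. A change of variables gives

$$\mathbb E[F(g_+)\mathbf 1\{\|g\|\le b\}]\le C\,\mathbb EF(g).$$

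Next, $\|g_-\|\le2$ on that event. We claim that $F(g_1)\le C\,\mathbb EF(g)$ for every fixed $g_1$ with $\|g_1\|\le2$. Fix $z$, let $i$ be greedy for $\theta(g_1)$, and put $f=B(t)^{-1/2}\phi_i$. With probability at least $c$,

$$f^\top(g-g_1)\ge\|f\|\quad\text{and}\quad\|g-g_1\|\le3.$$

In that case, (6) shows that the greedy arm $j$ for $\theta(g)$ satisfies

$$3b\|\phi_j\|_{B(t)^{-1}}\ge\phi_j^\top(\theta(g)-\theta(g_1))\ge\phi_i^\top(\theta(g)-\theta(g_1))\ge b\|\phi_i\|_{B(t)^{-1}}.$$

Squaring and averaging proves the claim.

Averaging (15) over $g$ now gives $L(\pi_t,\mu_*)\lesssim h(1/T+U_t(\pi_t))$. Lemma A.2 completes the proof. □

It remains to verify (15). Fix $\mu\in\Theta$ and $\|w\|\le2b^2$.

*Step 1: information along the segment.* Let $i_-$ and $i_+$ be greedy for $\nu_{-\gamma}$ and $\nu_{1+\gamma}$. For every arm $i$ and $0\le s\le1+\gamma/2$, their optimality gives

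$$(s+\gamma)(\phi_{i_-}-\phi_i)^\top w\le\Delta_i(z,\nu_s),\qquad(1+\gamma-s)(\phi_i-\phi_{i_+})^\top w\le\Delta_i(z,\nu_s).$$

Hence

$$|\phi_i^\top w|\le\max_\pm|\phi_{i_\pm}^\top w|+2\Delta_i(z,\nu_s)/\gamma.$$

The gaps are at most $Cb^3$ when $\|z\|\le b$. Squaring and averaging, we obtain for every rule $\pi$

$$I(\pi_{\nu_s},w)\le K,\qquad I(\pi,w)\lesssim K+L(\pi,\nu_s)+1/T.\tag{16}$$

By (6) and (16), the rule $\pi_{\nu_1}$ has $\mathbb E\Delta_a(z,\mu)^2\le4K$. So (5) gives (15) with $h\lesssim\sqrt T$. If $\rho<1/2$, the proof of Theorem 4.3 allows $\alpha=1/m$ in (5), which gives $h\lesssim T^{m/(2m+1)}$.

*Step 2: segments near the origin.* For the remaining bounds, we may assume that $\rho<1/2$ or that all $M_i$ are injective. In either case the $M_i$ have no common nonzero kernel vector, since such a vector is a collision. Therefore

$$I(\pi_\mu,\mu)=\mathbb E\big(\max_i\phi_i^\top\mu\big)^2\ge\tfrac12\max_i\|M_i\mu\|^2\ge c.$$

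Suppose $\|\nu_s\|\le c_1$ for some $s\in[0,1]$, where $c_1$ is a small constant. Then

$$K^{1/2}\ge I(\pi_\mu,sw)^{1/2}\ge I(\pi_\mu,\mu)^{1/2}-Cc_1\ge c,$$

and (15) holds with constant $h$. From now on, assume $c_1\le\|\nu_s\|\le3b^2$ for all $s\in[0,1]$.

*Step 3: subdivision.* Take an integer $n\ge\max\{2/\gamma,6b^2/c_1\}$. For $1\le j\le n$, put

$$d_j=W(\nu_{(j+1)/n})-2W(\nu_{j/n})+W(\nu_{(j-1)/n}).$$

The sequence $\chi_j=L(\pi_{\nu_1},\nu_{j/n})$ has these second differences, with $\chi_n=0$ and $\chi_{n+1}\ge0$. Hence $\chi_{j-1}-\chi_j\le\sum_{l=j}^nd_l$. Summing over $j$ gives

$$L(\pi_{\mu+w},\mu)=\chi_0\le n^2\max_jd_j.\tag{17}$$

Multiplying $\nu_{(j\pm1)/n}$ by $3/(4\|\nu_{j/n}\|)$ places both points in $\Theta$. Apply (9) to them at horizon $Tn^2$, and undo the scaling. We obtain a rule $\pi$ with

$$S_j:=L(\pi,\nu_{(j-1)/n})+L(\pi,\nu_{(j+1)/n})\lesssim\frac{1+H_{Tn^2}}{n^2}\left(\frac1T+I(\pi,w)\right).\tag{18}$$

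The implicit factor does not depend on $n$. Also $d_j\le S_j$ by (4).

If all $M_i$ are injective, then $I(\pi,w)\le CK$ by (3). Take the smallest admissible $n$. Then (13), (17) and (18) give (15) with $h\lesssim T^\rho$.

In general, substituting (16) into (18) gives

$$S_j\le\frac{\ell\,(1+H_{Tn^2})}{n^2}\left(\frac1T+K+S_j\right).$$

Choose $n=\lceil(\log T)^{C'}T^{\rho/(2-2\rho)}\rceil$ with $C'$ large. This $n$ is admissible, and by (13) the prefactor is at most $1/2$. Thus $S_j\le1/T+K$. By (17), inequality (15) holds with

$$h=n^2\lesssim T^{\rho/(1-\rho)}.\qquad\square$$

### A.6. Proof of Theorem 4.6

Fix an integer $n\ge5$ with $2/n<\epsilon$. Below, $\epsilon$ is reused for gap levels. Write $\mu=(u,s,\theta)$, and let a bar denote the first two coordinates of a vector.

The observation $z$ consists of scalars $X_1,X_2,Y_1,Y_2,V_1,V_2$ and vectors $G_0,\dots,G_n\in\mathbb R^2$. Consider two lists of linear forms:

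| | Ordinary entries | Probes |
|---|---|---|
| First list | $u(\pm X_1\pm X_2)$ | $\pm(\theta X_j+sY_j),\ j=1,2$ |
| Second list | $\pm G_j^\top\bar\mu,\ 1\le j\le n$ | $\pm\theta V_j,\ j=1,2$ |

An arm selects one entry from each list. Its mean reward is their sum plus $G_0^\top\bar\mu$. Gaps add over the two lists. With the arms ordered lexicographically, a greedy rule treats the lists separately and ignores $G_0$.

*Step 1: a margin bound.* Assign sizes $|u|$ and $\|(s,\theta)\|$ to the two groups of the first list, and sizes $\|\bar\mu\|$ and $|\theta|$ to those of the second. In each list, one size is at least $1/3$.

Within a list, entries from different groups differ by a normal variable with standard deviation at least $c$. Entries from one group of size $\delta$ differ by a normal variable with standard deviation at least $\delta$.

Suppose $\delta<1/3$, $\|z\|\le b$, and two entries of this group are $\epsilon$-optimal. Comparison with the other group bounds a rank-two projection of $z$ by $C(b\delta+\epsilon)$. Lemma A.1 then bounds the probability by $\lesssim\epsilon$. So $\omega(\epsilon)\lesssim\epsilon$, and (7) gives

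$$L(\pi_\nu,\mu)\lesssim\|\nu-\mu\|^2+1/T.\tag{19}$$

*Step 2: the bound $\rho\le1/5$.* Put $h=T^{1/5}$ and fix a tuple in (8). Let $e$ be its diameter in the first two coordinates and $\kappa$ its diameter in the third.

If $\max\{e,\kappa\}^2\ge1/h$, always pull one arm that contains $\theta V_1$. Its matrix is injective, so the ratio in (8) is at most $Ch$.

Otherwise, let $\nu=(u,s,\theta)$ be the member of the tuple with the largest $|\theta|$, so that $\kappa\le2|\theta|$. We show that

$$\sum_lI(\pi_\nu,\mu_l-\mu_1)\ge c\left(e^2+\kappa^2(s^4+|\theta|^n)\right),\tag{20}$$

$$L(\pi_\nu,\mu_l)\lesssim e^2+\kappa^2(|s|^3+|\theta|^{n-1})+1/T.\tag{21}$$

These bounds suffice. Indeed, $|s|^3+|\theta|^{n-1}\le h(s^4+|\theta|^n)+2h^{-3}$ and $\kappa^2h^{-3}\le h/T$. Hence $H_T\lesssim h$.

For (20), independence of $G_0$ gives $I(\pi_\nu,w)\ge\|\bar w\|^2$. With $e_3=(0,0,1)$, the seminorm property then gives $w_3^2I(\pi_\nu,e_3)\le CI(\pi_\nu,w)$. It remains to show $I(\pi_\nu,e_3)\ge c(s^4+|\theta|^n)$, for which we use two events.

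- With probability at least $c|\theta|^n$, we have $|G_j^\top\bar\nu|\le|\theta|$ for $1\le j\le n$, $|V_1|\ge2$, and $|X_1|,|X_2|\le1$. The selected feature then has third coordinate at least $1$ in absolute value. This already suffices if $|\theta|>1/4$.
- If $|\theta|\le1/4$, then with probability at least $cs^2$ the second list selects an ordinary entry, $|Y_1|\ge4$, and $|X_1|,|X_2|\in[|s|/2,|s|]$. The first list then selects a probe, and the third coordinate is at least $|s|/2$ in absolute value.

Inequality (21) follows from (19) if $\kappa\le e$ or $\max\{|s|,|\theta|\}\ge1/20$. Assume neither holds. In absolute value, every member of the tuple then has first coordinate at least $0.4$ and third coordinate at most $1/20$.

Work on $\{\|z\|\le b\}$, and compare the entries selected from one list at $\nu$ and at $\mu_l$. Suppose they differ, and each changes by at most $\epsilon$ between the two parameters. By (6), both the loss and their difference at $\nu$ are at most $2\epsilon$. There are three cases.

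- *Both entries are ordinary.* We may take $\epsilon=Cbe$, and the expected loss is $\lesssim e^2$.
- *One is a probe of the first list.* Its selection forces $|X_1|,|X_2|\le r=Cb(|s|+e)$, so we may take $\epsilon=C(be+r\kappa)$. Given $X_1,X_2$, the difference at $\nu$ has standard deviation at least $|s|$. The expected loss is at most $C\epsilon r^2\min\{1,\epsilon/|s|\}\lesssim e^2+\kappa^2|s|^3$.
- *One is a probe of the second list.* We may take $\epsilon=Cb\kappa$, and the selection forces $|G_j^\top\bar\nu|\le Cb|\theta|$ for $1\le j\le n$. Given the $G_j$, the difference has standard deviation at least $|\theta|$. The expected loss is $\lesssim\kappa^2|\theta|^{n-1}$.

This proves (21), and hence $\rho\le1/5$.

*Step 3: Thompson sampling learns $\theta$ slowly.* Now take $\mu_*=(1/2,s,0)$ with $s=T^{-1/4}$. We first show that, with probability at least $1-2T^{-2}$,

$$\sqrt t\,\|\bar w\|\lesssim\|w\|_{B(t)}\qquad\text{for all }w\text{ and }t\le T.\tag{22}$$

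Fix $w$. Because of the term $G_0^\top\bar w$, each round has conditional probability at least $1/2$ that $|\phi_a^\top w|\ge\|\bar w\|/2$. Azuma's inequality gives $\|w\|_{B(t)}^2\ge ct\|\bar w\|^2$, except with probability $Ce^{-ct}$.

Take a union bound over $C\log T\le t\le T$ and a $T^{-2}$-net of the unit sphere. On the event of Lemma A.2, we have $I\preceq B(t)\preceq Cb^2tI$. This extends the bound to all $w$ and also covers $t<C\log T$, proving (22).

Write $\widetilde\mu(t)=(\widetilde u,\widetilde s,\widetilde\theta)$ and $w(t)=\widetilde\mu(t)-\mu_*$. With probability at least $1-1/T$, the preceding events hold and $\|w(t)\|_{B(t)}\le2b^2$ for all $t\le T$. On this event,

$$\|\bar w(t)\|\le\ell/\sqrt t,\qquad|\widetilde\theta|\sqrt{B_{33}(t)}\le\ell.\tag{23}$$

The second bound uses $|\widetilde\theta|\sqrt{B_{33}}\le\|w\|_B+\|B\|^{1/2}\|\bar w\|$.

Call round $t$ *quiet* if $t\ge100\ell^2$, $\|\bar w(t)\|\le\ell/\sqrt t$, and $|\widetilde\theta|\le T^{-1/n}$. This property does not depend on $z(t)$. In a quiet round with $\|z(t)\|\le b$:

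- a probe of the first list requires $|X_1|,|X_2|\le Cb|\widetilde s|$;
- a probe of the second list requires $|G_j^\top(\widetilde u,\widetilde s)|\le bT^{-1/n}$ for $1\le j\le n$.

The expected increment of $B_{33}$ from such a round is therefore $\lesssim\widetilde s^{\,4}+1/T\lesssim1/T+1/t^2$. By Markov's inequality, these increments total $\lesssim1$ with probability at least $0.9$.

Under (23), any other round has $t<100\ell^2$ or $B_{33}(t)\le\ell^2T^{2/n}$, and its increment is at most $Cb^2$. So, with probability at least $3/4$, both (23) and

$$B_{33}(T)\le\kappa_0^{-2},\qquad\kappa_0=T^{-1/n}/\ell',$$

hold for a suitable $\ell'$.

*Step 4: the resulting regret.* Given the past and $(\widetilde u,\widetilde s)$, the variable $\widetilde\theta$ is normal with standard deviation $b/\sqrt{B_{33}(t)}$. When $B_{33}(t)\le\kappa_0^{-2}$, it satisfies $|\widetilde\theta|\ge\kappa_0$ with conditional probability at least $1/2$. Since $n\ge5$, each $t\ge T/2$ therefore has probability at least $3/8$ that

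$$|\widetilde\theta|\ge\kappa_0,\qquad|2\widetilde u-1|\le\kappa_0/100,\qquad|\widetilde s/s-1|\le\kappa_0/100.$$

Fix such a sample. Assume $\widetilde\theta>0$, replacing $X_1$ by $-X_1$ otherwise. Put $Q=(X_1+X_2)/2$ and consider the event

$$X_1,X_2\in[s,2s],\qquad|Y_2|\le\tfrac12,\qquad1-\frac{\kappa_0}4\le\frac{sY_1}Q\le1-\frac{\kappa_0}8.$$

Its probability is at least $cs^2\kappa_0$. On this event $X_1\ge Q/2$, so

$$\widetilde\theta X_1+\widetilde sY_1\ge Q\left(1+\frac{\kappa_0}4-\frac{\kappa_0}{100}\right)>\widetilde u\,(X_1+X_2).$$

Thompson sampling thus selects a probe from the first list. Under $\mu_*$, every such probe trails the ordinary entry $Q$ by at least $s\kappa_0/8$. Summing over $t\ge T/2$ gives

$$\mathcal R_T^{\rm TS}\ge cTs^3\kappa_0^2=cT^{1/4-2/n}/\ell'^2.$$

The choice of $n$ completes the proof. □
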